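# A FEASIBLE METHOD WITH MESH-INDEPENDENT SUPERLINEAR CONVERGENCE FOR SMOOTH DISCRETIZED PROBLEMS FROM SIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a method with feasible iterates for nonconvex semi-infinite programs whose index interval has been replaced by an arbitrary finite mesh. It uses second derivatives and semidefinite subproblems. For smooth data, a compact level set and the Mangasarian–Fromovitz condition, all accumulation points are KKT points. If one of them satisfies a strong second-order condition, convergence is R-superlinear, with constants determined by these hypotheses and not by the size of the mesh. Suppose also that derivative bounds are known, up to order $r$ in the index, and that the slack function at the limit has only zeros of order below $r$. Then each local iteration evaluates a bounded number of constraints, feasibility check included. When such conditions hold for all KKT points and multipliers in the level set of the semi-infinite program, and the discretized level sets are uniformly bounded, only $O(\log\log q)$ of the $q+1$ constraints of a fine uniform mesh are ever evaluated. For deterministic methods, this count and the restriction on the zeros are both sharp.

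## 1 INTRODUCTION

Our starting point is the semi-infinite program

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi(x,\xi)\le 0\ \ \forall \xi\in[0,1], \tag{SI}$$

where $x\in\mathbb R^n$ and no convexity is assumed. In computation the interval is commonly replaced by a large finite set $\Xi\subset[0,1]$, such as the uniform mesh $\Xi_q=\{0,1/q,\dots,1\}$. This gives

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi(x,\xi)\le 0\ \ \forall \xi\in\Xi. \tag{DSI}$$

We ask how the cost of solving (DSI) with feasible iterates must depend on $\Xi$.

First-order methods that compute directions from a subset of the constraints go back to [13, 10]. Zhou and Tits [18] carried the idea over to sequential quadratic programming (SQP) for minimax problems. The work closest to ours is that of Lawrence and Tits [8], who gave a feasible SQP method for (DSI). Assuming linear independence of the active gradients, they show that *some* accumulation point is a Karush–Kuhn–Tucker (KKT) point. Adding second-order sufficiency, strict complementarity and a condition on the Hessian estimates, they obtain two-step superlinear convergence. Jian, Xu and Han [7] obtain the weak global result under the Mangasarian–Fromovitz condition (MFCQ), but keep linear independence for the rate.

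These theorems concern one fixed mesh, and every iteration checks every constraint. The rate in [8] is proved by identifying the active mesh points, with no estimate of how long this takes. On one of its test problems the iteration count rises from 13 to 47 as the mesh grows from 101 to 501 points.

Degenerate finite programs can be solved superlinearly [1, 17], but by methods that evaluate all constraints. The standard fast methods for (SI), including that of Seidel and Küfer [14], rest on the reduction ansatz [5]. This requires the zeros of $\phi(x^*,\cdot)$ to be nondegenerate, hence of order at most two.

We prove the following for smooth data, a compact level set and MFCQ.

- *Every* accumulation point of our method is a KKT point (Theorem 1).
- If one of them satisfies the strong second-order condition for some multiplier, the sequence converges R-superlinearly. If a constraint is active there, it also converges multi-step Q-quadratically. Linear independence and strict complementarity are not needed. The constants, including the radius at which the rate sets in, depend on the problem only through its dimension and the moduli in the hypotheses (Theorem 2).
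- If, in addition, derivative bounds are known up to order $r$ in $\xi$ and the zeros of $\phi(x^*,\cdot)$ have order below $r$, each local iteration needs boundedly many constraint evaluations and boundedly many convex subproblems of bounded size (Theorem 2, Proposition 2).
- Under a global form of these hypotheses, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ scalar constraint evaluations in total, whatever the mesh. On $\Xi_q$, only $O(\log\log q)$ different constraints are evaluated in the entire run (Theorem 3). No deterministic method improves these orders, and zeros of order $r$ cannot be allowed (Theorem 4).

There is a price. Unlike [8], we use Hessians of individual constraints and solve semidefinite programs (SDPs) instead of quadratic programs. The quadratic estimate spans a fixed but large number of iterations. Our exponents are chosen for short proofs, and we make no claim about practical performance.

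Several ingredients are borrowed. Tilting a step into the feasible set comes from [11], and quadratic constraint models from work such as [1]. We lift these models by Shor's relaxation [15]. Papp [12] combines interpolation in $\xi$ with SDPs for convex problems, using a degree that grows with the accuracy. Floudas and Stein [4] certify feasibility from derivative bounds on subintervals. The counting argument in Proposition 1 is modelled on Clarkson's [3]; a related recursion for discrete moment problems appears in [6].

Two devices remove the dependence on the mesh. The first is to model each constraint with an error that is small *relative to its current slack*. The second is to reduce a convex problem with polynomial constraints on an arbitrary mesh to boundedly many problems on unions of intervals.

Section 2 states the algorithm and Section 3 analyzes it. Section 4 weakens the second-order condition for a nonconvex variant. Section 5 treats implementation and complexity, and Section 6 concludes. Two proofs are placed in an appendix.

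## 2 ALGORITHM

Let $X$ be the feasible set of (DSI), let $x_0\in X$, and put

$$X_0=\{x\in X: f(x)\le f(x_0)\},\qquad \Xi(x,b)=\{\xi\in\Xi:\phi(x,\xi)\ge -b\}.$$

Gradients and Hessians of $\phi$ are taken in $x$, and $B(x,a)$ is a closed Euclidean ball. Fix an integer $r\ge3$. The next three assumptions hold throughout.

**Assumption 1:** $f$ is $C^3$. The derivatives of $\phi$ of order at most three in $x$ are continuous, as are those of order at most two in $x$ and at most $r$ in $\xi$.

For one fixed mesh the regularity in $\xi$ is no restriction. The method looks only at mesh points, so $\phi$ may be replaced by its Lagrange interpolant on $\Xi$.

**Assumption 2:** $X_0$ is compact.

Let $M\ge1$ bound $|f|$, $|\phi|$ and the norms of all the above derivatives within distance 1 of $X_0$.

**Assumption 3:** There is $\kappa\in(0,1]$ such that each $x\in X_0$ admits $e$ with $\|e\|\le1$ and

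$$\langle\nabla\phi(x,\xi),e\rangle\le-\kappa\qquad\forall\xi\in\Xi(x,\kappa).\tag{1}$$

By compactness, this is equivalent to MFCQ on $X_0$.

The letter $C$ denotes positive constants that depend only on $n,r,M,\kappa$ and, where relevant, on the numbers $\rho_0,\sigma$ introduced below. "Large $\rho$" means $\rho\ge C$.

**Scales.** Let $m=7r$ and $\theta=1+1/(2m)$. An iteration has a current point $x\in X_0$ and a *level* $\rho\ge8$. For the *layers* $i=m-1,\dots,2m$, set

$$\Delta=\rho^{-m},\quad \delta=\rho^{-3}\Delta^2,\quad b_i=\rho^{-i},\quad \gamma_i=\rho^{-4}b_i,\quad w_i=(\rho^{-6}b_i)^{1/r}.$$

Then

$$w_i\le\rho^{-7},\qquad b_i\le w_i^{r-1}/\rho,\qquad \Delta^3\le w_i^r=\gamma_i/\rho^2.\tag{2}$$

**Models.** For each layer choose a set $A_i$ with

$$\Xi(x,b_i)\subseteq A_i\subseteq\Xi(x,2b_i).\tag{3}$$

Cover it from left to right. If $\alpha$ is the first uncovered point of $A_i$ and $\beta$ is the last point of $A_i$ in $[\alpha,\alpha+w_i]$, then $\Xi\cap[\alpha,\beta]$ is the next *window* of layer $i$. The windows of one layer are disjoint, and their left endpoints are more than $w_i$ apart.

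Put $\psi=\phi+\rho\phi^2$. In each window $I$ select $\min\{r,|I|\}$ nodes. For $g\in\{\phi,\psi\}$, take the second-order Taylor polynomial of $d\mapsto g(x+d,t)$ and interpolate it in $t$ at these nodes. Call the result $\hat g_I(d,t)$. Each node costs one *evaluation*, meaning the value, gradient and Hessian of one constraint at one point.

Let $W$ be the union of all windows. Assign to each $\xi\in W$ the window $I$ that contains it and has the largest layer index $i$. Write $\hat g(d,\xi)=\hat g_I(d,\xi)$ and $\gamma(\xi)=\gamma_i$. Finally, let $\hat f(d)$ be the second-order Taylor polynomial of $f(x+d)$.

**Subproblems.** Define the compact convex set

$$U=\{(d,Z): Z=Z^T\succeq dd^T,\ \operatorname{tr}Z\le\Delta^2\}.$$

For a quadratic polynomial $p$ and $u=(d,Z)$, let $p[u]$ be obtained from $p(d)$ by replacing $dd^T$ with $Z$. We use the two convex problems

$$\min_{u\in U}\ F(u):=\hat f[u]+\delta^{-1}\max\Big\{0,\ \max_{\xi\in W}\big(\hat\psi(\cdot,\xi)[u]+3\gamma(\xi)\big)\Big\},\tag{$P^0$}$$

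$$\min_{\|e\|\le1}\ \max_{\xi\in W}\ \langle\nabla_d\hat\phi(0,\xi),e\rangle.\tag{$P^1$}$$

If $W$ is empty, the penalty in $(P^0)$ is zero and we take $0$ as the solution of $(P^1)$.

A *feasibility test* is any test that rejects every trial point $y\notin X$ and passes every trial point $y\in X$ satisfying

$$\phi(y,\xi)\le-2\gamma(\xi)\qquad\forall\xi\in W.\tag{4}$$

Scanning all constraint values, as in [8], provides such a test and the sets $A_i$, with no knowledge of any constant. Section 5 removes the scan.

**Algorithm FIM (feasible interpolation method)**

*Parameters.* $r\ge3$, $\rho_0\ge8$.

*Data.* $x_0\in X$.

*Step 0 - Initialization.* Set $k=0$.

*Step 1 - Models.* With $x=x_k$ and $\rho=\rho_k$, construct the windows and models.

*Step 2 - Trial point.* Solve $(P^0)$ and $(P^1)$ to within $\delta$ in value, obtaining $u=(d^0,Z)$ and $d^1$. Set
$$\nu=\operatorname{tr}Z-\|d^0\|^2,\qquad y=x+d^0+\rho(\delta+\nu)d^1.$$

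*Step 3 - Acceptance.* If $y$ passes the feasibility test and $f(y)\le f(x)-\delta$, set $x_{k+1}=y$. Otherwise set $x_{k+1}=x_k$.

*Step 4 - Update.* If $f(x_{k+1})<f(x_k)-\Delta^2$, set $\rho_{k+1}=\rho_0$ (a *restart*). Otherwise set $\rho_{k+1}=\rho_k^\theta$. Increase $k$ and return to Step 1.

The restarts divide the run into *sweeps*, each of which climbs the levels $\rho_0,\rho_0^\theta,\rho_0^{\theta^2},\dots$. Since $0\le\nu\le\Delta^2$, we have $\|y-x\|\le2\Delta$. Within a sweep $\Delta_{k+1}=\Delta_k\rho_k^{-1/2}\le\Delta_k/2$. Together with the acceptance rule, this gives two facts.

**(F1)** The steps of a sweep taken at levels $\ge\hat\rho$ have total length at most $4\hat\rho^{-m}$.

**(F2)** At most $2M\hat\rho^{2m+3}$ trial points of the whole run are accepted at levels $\le\hat\rho$.

The set $W$ may contain very many mesh points, but this does not affect the cost of Step 2. If there are $K$ windows, then $W$ splits into at most $2K$ runs of consecutive mesh points with a common assigned window. So both subproblems have the form

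$$\min_{u\in\mathcal U}\ V(u):=\max_{1\le s\le S}\ \max_{t\in\Xi\cap J_s}P_s(u,t),\tag{5}$$

with $S\le2K+1$. Here $\mathcal U\subset\mathbb R^N$ is $U$ or the unit ball, $J_s$ is an interval with endpoints in $\Xi$, and $P_s$ is affine in $u$ and a polynomial of degree below $r$ in $t$.

For a compact set $T$ of pairs $(s,t)$, put $V_T(u)=\max_T P_s(u,t)$. By the minimax theorem and Carathéodory's theorem, there are $u\in\mathcal U$ and $Q\subseteq T$ with

$$|Q|\le N+2,\qquad V_T(u)\le\min_{\mathcal U}V_Q+\delta.\tag{6}$$

Nonnegativity of a polynomial of degree below $r$ on an interval has a semidefinite representation by matrices of order at most $r$ [9]. Hence, when $T$ is a finite union of intervals, minimizing $V_T$ is an SDP. Its dual variables are the moments of a measure on $T$, and $Q$ comes from an atomic representation of that measure. We count finding a pair (6) as solving one SDP.

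**Proposition 1** *Problem (5) can be solved to within $\delta$ by $rS$ SDPs, each involving at most $S+rS(N+2)$ intervals.*

**Proof:** A *gap* of $J_s$ is an open interval between consecutive points of $\Xi\cap J_s$. Start with $T=\bigcup_s\{s\}\times J_s$ and perform $rS$ rounds. In each round find a pair (6). Then, for every $(s,t)\in Q$ with $t\notin\Xi$, delete from the $s$th part of $T$ the gap containing $t$. Mesh points are never deleted, so $V\le V_T$. Each deletion adds one interval.

Let $u^*$ solve (5), with value $V^*$. Call a gap of $J_s$ *essential* if $P_s(u^*,\cdot)>V^*$ somewhere in it. Such a gap contains a local maximum of this nonconstant polynomial, so there are fewer than $rS$ essential gaps. A round in which $Q$ meets an essential gap deletes it. Hence in some round $Q$ meets none, and in that round
$$V(u)\le V_T(u)\le V_Q(u^*)+\delta\le V^*+\delta.$$

Return the computed $u$ with the smallest $V(u)$. To evaluate $V(u)$, only the endpoints of each $J_s$ and the mesh neighbors of the isolated critical points of $P_s(u,\cdot)$ are needed. □

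## 3 CONVERGENCE ANALYSIS

We first estimate the quality of the trial point. This one estimate yields both global convergence and the local rate, and active constraints need never be identified.

### 3.1 Global Convergence

**Lemma 1** *(i) Let $I$ be a window of layer $i$, $\xi\in I$ and $\|d\|\le2\Delta$. Then*
$$|\hat\phi_I(d,\xi)-\phi(x+d,\xi)|\le 2M\gamma_i/\rho^2,\qquad |\hat\psi_I(d,\xi)-\psi(x+d,\xi)|\le C\gamma_i/\rho,$$
*and $\|\nabla_d\hat\phi_I(0,\xi)-\nabla\phi(x,\xi)\|\le Mw_i^r$.*

*(ii) If $\xi\in\Xi\setminus W$, then $\phi(x,\xi)<-\rho\Delta$. If $\xi\in W$, then*
$$|\phi(x,\xi)|\le3M\rho^{-7},\qquad \gamma(\xi)\le\rho^{-3}\big(|\phi(x,\xi)|+\Delta^2\big).$$

**Proof:** (i) If $|I|\le r$, interpolation is exact on $I$. Otherwise the Lagrange remainder for $\phi$ is at most $M(1+2\Delta+2\Delta^2)w_i^r/r!$. The Taylor remainder is at most $\frac43M\Delta^3$. Now use (2). The same argument applies to the gradient, and to $\psi$, whose derivatives are bounded by $C\rho$.

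(ii) The first claim follows from (3), as $b_{m-1}=\rho\Delta$. On a window of layer $i$ we have $|\phi(x,\xi)|\le2b_i+Mw_i\le3M\rho^{-7}$. If $\xi$ is assigned to layer $i<2m$, then $\xi\notin A_{i+1}$, so $|\phi(x,\xi)|>b_{i+1}=\rho^3\gamma_i$. Finally, $\gamma_{2m}=\rho^{-4}\Delta^2$. □

The next lemma is a known description of $U$; compare [16].

**Lemma 2** *For each $(d,Z)\in U$ there is a finitely supported random vector $D$ with $\|D\|\le\Delta$, $\mathbb ED=d$ and $\mathbb EDD^T=Z$.*

**Proof:** Let $\nu=\operatorname{tr}Z-\|d\|^2$. If $\nu=0$, take $D=d$. Otherwise write $Z-dd^T=\nu\sum_jp_je_je_j^T$, with unit vectors $e_j$ and probabilities $p_j$. Choose $j$ with probability $p_j$ and put $D=d+te_j$, where $t$ is the mean-zero variable supported on the two roots of $t^2+2\langle d,e_j\rangle t=\nu$. These roots have opposite signs. The equation gives $\mathbb E(t^2\mid j)=\nu$ and $\|D\|^2=\operatorname{tr}Z$. □

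From now on $D$ represents the point $u$ of Step 2. Thus $p[u]=\mathbb Ep(D)$ for every quadratic $p$, and $\nu=\mathbb E\|D-d^0\|^2$.

**Lemma 3** *Let $\rho$ be large and $\eta=8\rho^{-3}$. For all $z\in X\cap B(x,\Delta/2)$ and $\xi\in W$,*
$$\mathbb Ef(x+D)\le(1-\eta)f(z)+\eta f(x)+C\delta,\qquad \mathbb E\psi(x+D,\xi)\le\delta-2\gamma(\xi).\tag{7}$$
*Moreover, $y$ passes the feasibility test, and*
$$\max_{\xi\in\Xi}\phi(y,\xi)\le-\rho^{-4}\Delta^2,\qquad f(y)\le\mathbb Ef(x+D)+C\rho(\delta+\nu).\tag{8}$$

**Proof:** By Lemma 1, $W\subseteq\Xi(x,\kappa)$ and the error of $\hat\psi$ is at most $\gamma(\xi)$. Let $e$ satisfy (1). Comparing $d^1$ with $e$ in $(P^1)$ and using Lemma 1(i), we obtain

$$\langle\nabla\phi(\cdot,\xi),e\rangle\le-\kappa/2,\qquad \langle\nabla\phi(\cdot,\xi),d^1\rangle\le-\kappa/2\tag{9}$$

on $B(x,2\Delta)$, for all $\xi\in W$. Set
$$z'=(1-\eta)z+\eta x+2\kappa^{-1}(M+1)\eta\Delta^2e\ \in B(x,\Delta).$$
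A function $g$ whose Hessian is bounded by $M$ satisfies
$$g((1-\eta)z+\eta x)\le(1-\eta)g(z)+\eta g(x)+M\eta\Delta^2.$$
Since $\eta\Delta^2=8\delta$, it follows that $f(z')\le(1-\eta)f(z)+\eta f(x)+C\delta$. With (9) and Lemma 1(ii), it also follows that
$$\phi(z',\xi)\le-\eta\big(|\phi(x,\xi)|+\Delta^2\big)\le-8\gamma(\xi)\qquad\forall\xi\in W.$$
On $W$ we have $\rho|\phi(z',\xi)|\le\frac12$. Hence $\psi(z',\xi)\le-4\gamma(\xi)$, and so $\hat\psi(d',\xi)\le-3\gamma(\xi)$ for $d'=z'-x$. The penalty in $(P^0)$ therefore vanishes at $(d',d'd'^T)$, which gives
$$F(u)\le(1-\eta)f(z)+\eta f(x)+C\delta.$$
As $\mathbb Ef(x+D)\le\hat f[u]+C\Delta^3\le F(u)+C\delta$, the first part of (7) follows.

Take $z=x$ and note that $\hat f[u]\ge f(x)-C\Delta$. Then $F(u)-\hat f[u]\le1$, so $\hat\psi(\cdot,\xi)[u]+3\gamma(\xi)\le\delta$ on $W$. This proves the second part of (7).

Taylor expansion at $x+d^0$ gives $g(x+d^0)\le\mathbb Eg(x+D)+M\nu$ for $g=f$ and $g=\phi(\cdot,\xi)$. The bound on $f(y)$ follows. For $\xi\in W$, using $\phi\le\psi$, (7) and (9),
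$$\phi(y,\xi)\le-2\gamma(\xi)+M(\delta+\nu)-\tfrac12\kappa\rho(\delta+\nu)\le-2\gamma(\xi).$$
For $\xi\notin W$ we have $\phi(y,\xi)\le-\rho\Delta+2M\Delta\le-\Delta$. These two bounds give (4) and the first part of (8). □

We measure stationarity by the usual optimality function of feasible direction methods,
$$v(x)=\max_{\|e\|\le1}\min\Big\{-\langle\nabla f(x),e\rangle,\ \min_{\xi\in\Xi}\big(-\phi(x,\xi)-\langle\nabla\phi(x,\xi),e\rangle\big)\Big\}.$$
It is nonnegative on $X$, and $2M$-Lipschitz on $B(x,1)$ for $x\in X_0$. For $\lambda\ge0$ write $|\lambda|=\sum_\xi\lambda_\xi$ and
$$R(x,\lambda)=\Big\|\nabla f(x)+\sum_\xi\lambda_\xi\nabla\phi(x,\xi)\Big\|+\sum_\xi\lambda_\xi|\phi(x,\xi)|.$$
A point $x\in X_0$ is a KKT point with multiplier $\lambda$ exactly when $R(x,\lambda)=0$. In that case (1) gives $|\lambda|\le M/\kappa$.

**Lemma 4** *If $x\in X_0$ and $v(x)\le\kappa^2/(6M)$, there is $\lambda\ge0$ with $|\lambda|\le4M/\kappa$ and $R(x,\lambda)\le4Mv(x)/\kappa$.*

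**Proof:** By the minimax theorem there are nonnegative weights $\mu_f,\mu_\xi$ of total mass one with
$$v=\Big\|\mu_f\nabla f+\sum\mu_\xi\nabla\phi\Big\|+\sum\mu_\xi|\phi|.$$
The vector $e$ in (1) satisfies $\langle\nabla\phi,e\rangle\le-\kappa+2M|\phi|/\kappa$ for every $\xi\in\Xi$. Pairing with $e$ gives $-v\le M\mu_f-\kappa(1-\mu_f)+2Mv/\kappa$. Hence $\mu_f\ge\kappa/(4M)$, and we take $\lambda_\xi=\mu_\xi/\mu_f$. □

**Lemma 5** *If $\rho_k$ is large and iteration $k$ is not a restart, then $v(x_{k+1})\le C\rho_k\Delta_k$.*

**Proof:** As $\|x_{k+1}-x_k\|\le2\Delta$, it suffices to bound $v=v(x_k)$, and we may assume $v\ge M\Delta$. Let $e$ attain the maximum defining $v$. By Taylor's theorem, $z=x+\frac12\Delta e$ is feasible and $f(z)\le f(x)-\Delta v/4$. Lemma 3 and $\nu\le\Delta^2$ give
$$f(y)\le f(x)-(1-\eta)\Delta v/4+C\rho\Delta^2.$$
Since $y$ passes the test and no restart occurs, $f(y)\ge f(x)-\Delta^2$. The claim follows. □

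**Theorem 1** *Under Assumptions 1–3, the iterates of FIM are feasible, $f(x_k)$ is nonincreasing, and $v(x_k)\to0$. Every accumulation point is a KKT point of (DSI).*

**Proof:** The first two claims hold by Step 3. Fix a large level $\hat\rho$. By (F2), from some iteration on nothing is accepted at levels $\le\hat\rho$. Let $k$ be a later index.

If $\rho_k\le\hat\rho$, the point $x_k$ is kept through the next iteration at level $\hat\rho$, which is not a restart. If $\rho_k>\hat\rho$, iteration $k-1$ had level at least $\hat\rho$ and was not a restart. In both cases Lemma 5 gives $v(x_k)\le C\hat\rho^{1-m}$. Hence $v(x_k)\to0$, and Lemma 4 applies at every accumulation point. □

### 3.2 Local Convergence

Let $\sigma\in(0,1]$. A KKT point $x^*\in X_0$ is called *$\sigma$-strong* if, for at least one of its multipliers $\lambda$,

$$H_\sigma(x^*,\lambda):=\nabla^2f(x^*)+\sum_\xi\lambda_\xi\big(\nabla^2\phi+\sigma^{-1}\nabla\phi\nabla\phi^T\big)(x^*,\xi)\succeq\sigma I.\tag{10}$$

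By Finsler's lemma, (10) holds for some $\sigma$ if and only if the Hessian of the Lagrangian is positive definite on
$$\{h:\langle\nabla\phi(x^*,\xi),h\rangle=0\text{ whenever }\lambda_\xi>0\}.$$
It is therefore implied by Assumption 5 of [8].

To bound the work per iteration we also use the *contact condition*

$$\max_{0\le j<r}|\partial_\xi^j\phi(x^*,t)|\ge\sigma\qquad\forall t\in[0,1].\tag{11}$$

It holds for some $\sigma$ exactly when all zeros of $\phi(x^*,\cdot)$ have order below $r$. For analytic data it holds for some $r$ unless $\phi(x^*,\cdot)\equiv0$. Both (10) and (11) persist when $\sigma$ is decreased.

**Lemma 6** *Let $x^*$ be $\sigma$-strong. Then*
$$f(z)\ge f(x^*)+\tfrac\sigma4\|z-x^*\|^2\qquad\forall z\in X\cap B(x^*,1/C).\tag{12}$$
*If $\rho_k$ is large and*
$$\|x_k-x^*\|\le\Delta_k/2,\qquad f(x_k)\le f(x^*)+\Delta_k^2,\tag{13}$$
*then iteration $k$ is not a restart, and (13) holds at $k+1$.*

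**Proof:** Put $f^*=f(x^*)$ and
$$G=f+\sum_\xi\lambda_\xi\Big(\phi(\cdot,\xi)+\frac{\phi(\cdot,\xi)^2}{2\sigma}\Big).$$
At $x^*$ this function has value $f^*$, gradient zero and Hessian $H_\sigma(x^*,\lambda)$. Its third derivative is bounded by $C$. So $G(z)\ge f^*+\frac\sigma4\|z-x^*\|^2$ for all $z\in B(x^*,1/C)$, feasible or not. Shrink the ball so that $|\phi(z,\xi)|\le2\sigma$ on it whenever $\lambda_\xi>0$. Then $G\le f$ at its feasible points, which proves (12).

Now assume (13). The indices with $\lambda_\xi>0$ satisfy $\phi(x,\xi)\ge-M\Delta$, so they lie in $W$. For large $\rho$ we have $G\le f+\sum\lambda_\xi\psi(\cdot,\xi)$. Hence (7), with $z=x^*$, gives
$$\mathbb Ef(x+D)\le f^*+C\delta,\qquad \mathbb EG(x+D)\le f^*+C\delta.$$
The second inequality shows that the relaxation is almost exact:
$$\nu\le\mathbb E\|x+D-x^*\|^2\le C\delta.$$
By (8), $f(y)\le f^*+C\rho\delta$. Since $y$ passes the test, $f(x_{k+1})\le f(y)+\delta$ whether or not $y$ is accepted. With (12), we obtain
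$$\tfrac\sigma4\|x_{k+1}-x^*\|^2\le f(x_{k+1})-f^*\le C\rho\delta.$$
In particular $f(x_{k+1})\ge f^*\ge f(x_k)-\Delta_k^2$, so there is no restart. Then $\rho\delta=\Delta_{k+1}^2/\rho$, and (13) at $k+1$ follows for large $\rho$. □

Let $\rho^*$ be the first level from which Lemmas 3 and 6 apply, let $\delta^*$ be the corresponding $\delta$, and put $\varepsilon_0=\delta^*/(2M)$. Thus $\varepsilon_0\ge1/C$.

**Lemma 7** *Suppose a sweep starts within $\varepsilon_0$ of a $\sigma$-strong point $x^*$. Then either it never ends, or at a level below $\rho^*$ it accepts a point $y$ with $f(y)<f(x^*)$.*

**Proof:** The starting value is at most $f(x^*)+\delta^*/2$, so an acceptance below level $\rho^*$ takes $f$ below $f(x^*)$. If there is no such acceptance, (13) holds at level $\rho^*$, and Lemma 6 applies inductively. □

**Lemma 8** *If (11) holds at the current point $x$ with $\sigma/2$ in place of $\sigma$, the iteration has at most $C$ windows. The same is true, without (11), whenever $\rho\le C$.*

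**Proof:** Layer $i$ has at most $1+1/w_i$ windows, which settles the case $\rho\le C$.

For large $\rho$, divide $[0,1]$ into $\lceil4M/\sigma\rceil$ equal intervals. On each of them, $|\partial_\xi^j\phi(x,\cdot)|\ge\sigma/4$ throughout for some $j<r$. Suppose such an interval contains $j+1$ left endpoints of layer $i$. These are more than $w_i$ apart, and $|\phi(x,\cdot)|\le2b_i$ at each. The mean value theorem for divided differences and (2) give
$$\sigma/4\le2^{j+1}b_i/w_i^j\le2^r/\rho,$$
which is false for large $\rho$. So each layer has at most $r\lceil4M/\sigma\rceil$ windows. □

**Theorem 2** *Let Assumptions 1–3 hold, and let some accumulation point $x^*$ of FIM be $\sigma$-strong.*

*(i) There is a last sweep, and any sweep that starts within $\varepsilon_0$ of $x^*$ is the last. If the last sweep starts at iteration $k_0$, then*
$$\|x_{k_0+j}-x^*\|\le4\rho_0^{-m\theta^j}\qquad\forall j\ge0.$$

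*(ii) If some constraint is active at $x^*$, then for all sufficiently large $k$,*
$$\|x_{k+4m}-x^*\|\le4M^2\|x_k-x^*\|^2.$$
*In a sweep that starts within $\varepsilon_0$ of $x^*$, this holds from the first accepted point onward.*

*(iii) If (11) holds, every iteration of the last sweep builds its models from at most $C$ evaluations and solves at most $C$ SDPs of size at most $C$.*

*The constants $\varepsilon_0$ and $C$ depend only on $n,r,M,\kappa,\sigma,\rho_0$.*

**Proof:** (i) Since $f(x_k)\ge f(x^*)$ for all $k$, Lemma 7 shows that a sweep starting within $\varepsilon_0$ of $x^*$ never ends.

Suppose there are infinitely many sweeps. Choose $\hat\rho$ with $4\hat\rho^{-m}\le\varepsilon_0/2$. By (F2) there is an index $k$, later than all acceptances at levels $\le\hat\rho$, with $\|x_k-x^*\|\le\varepsilon_0/2$. By (F1) the next sweep starts within $\varepsilon_0$ of $x^*$, a contradiction. In the last sweep, (F1) shows that the iterates converge, necessarily to $x^*$, and that $\|x_k-x^*\|\le4\Delta_k$.

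(ii) Suppose $x_k$ was accepted during the last sweep, at a level between $\rho^*$ and $\rho_k$. Applying (8) to a constraint active at $x^*$ gives $\|x_k-x^*\|\ge\rho_k^{-2m-4}/M$. Since $\theta^{4m}\ge5$ and $5m\ge4m+8$,
$$\|x_{k+4m}-x^*\|\le4\rho_k^{-5m}\le4M^2\|x_k-x^*\|^2.$$
If the last sweep accepts nothing at levels $\ge\rho^*$, then eventually $x_k=x^*$ and the claim is trivial. If it starts within $\varepsilon_0$ of $x^*$, it accepts nothing at lower levels, by the proof of Lemma 7.

(iii) As $\|x_k-x^*\|\le4\Delta_k$, condition (11) holds at $x_k$ with $\sigma/2$ when $\rho_k$ is large. Apply Lemma 8 and Proposition 1. □

## 4 EXTENSION TO QUADRATIC GROWTH

Condition (10) is needed only because the subproblem is kept convex. Consider the variant of FIM in which $(P^0)$ is minimized globally, to within $\delta$, over the points $(d,dd^T)\in U$. This problem is nonconvex and Proposition 1 does not cover it. In exchange, the hypothesis can be lowered to the quadratic growth condition used in [1].

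**Corollary 1** *Theorem 1 holds for this variant. So does Theorem 2, apart from its statement about SDPs, if the accumulation point is only assumed to satisfy*
$$f(z)\ge f(x^*)+\sigma\|z-x^*\|^2\qquad\forall z\in X\cap B(x^*,\sigma).$$

**Proof:** The comparison point in Lemma 3 has the form $(d',d'd'^T)$, so that lemma holds with $D=d^0$ and $\nu=0$. Condition (10) was used only to prove (12) and $\nu\le C\delta$. Both are now immediate. □

## 5 IMPLEMENTATION AND COMPLEXITY RESULTS

The only remaining cost that grows with $|\Xi|$ is the scan of constraint values. It can be dropped when an upper bound for $M$ is known.

**Proposition 2** *Let $\rho_0\ge8M$. Then sets satisfying (3) and a feasibility test can be obtained from the models alone, together with at most $C$ extra evaluations at the start of each sweep.*

**Proof:** By Lemma 1(i), the error of $\hat\phi_I$ in layer $i$ is now at most $\gamma_i$ at every level.

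Given $A_i$ with $i<2m$, let $A_{i+1}$ consist of those points $\xi$ of the windows $I$ of layer $i$ for which $\hat\phi_I(0,\xi)\ge-\frac32b_{i+1}$. These windows cover $\Xi(x,b_{i+1})$, and $\gamma_i\le b_{i+1}/2$. So (3) holds for $A_{i+1}$.

At the start of a sweep, cover all of $\Xi$ by windows of length at most $w_{m-1}$ and apply the same rule with threshold $-\frac32b_{m-1}$. This gives $A_{m-1}$ for at most $r(1+1/w_{m-1})\le C$ evaluations.

Within a sweep, the next value of $b_{m-1}$ is $b'=\rho^{-\theta(m-1)}$, which lies in $[\Delta,\rho\Delta/2]$. Outside the current windows of layer $m-1$,
$$\phi(x_{k+1},\xi)<-\rho\Delta+2M\Delta\le-b'.$$
Inside them, the model error is at most $\gamma_{m-1}\le b'/2$. So the next $A_{m-1}$ can be taken as the set of their points with $\hat\phi_I(x_{k+1}-x_k,\xi)\ge-\frac32b'$.

Finally, pass $y$ if $\hat\phi(y-x,\xi)\le-\gamma(\xi)$ on $W$. This condition follows from (4), and it implies $\phi(y,\xi)\le0$ on $W$. Off $W$ we have $\phi(y,\xi)<-\rho\Delta+2M\Delta<0$. □

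We call this the *scan-free* implementation. It never enumerates $\Xi$. All its sets and maxima are found by solving univariate polynomial inequalities of degree below $r$ and looking up neighboring mesh points. For this implementation, Theorem 2(iii) bounds all constraint evaluations of an iteration.

To estimate the cost of a whole run we need a global hypothesis. Call a point *regular* if it is $\sigma$-strong and satisfies (11). By (12), regular points are strict local minimizers.

**Assumption 4:** Every $x\in X_0$ with $v(x)\le\sigma$ lies within $\sigma^{-1}v(x)^{1/2}$ of a regular point.

The next result, proved in the appendix, derives this from conditions on (SI) alone, with constants common to all fine meshes. A *multiplier measure* at a feasible point $\bar x$ of (SI) is a finite measure $\lambda\ge0$ on the zeros of $\phi(\bar x,\cdot)$ such that $\nabla f(\bar x)+\int\nabla\phi(\bar x,t)\,d\lambda=0$.

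**Proposition 3** *Let Assumption 1 hold, let $x_0$ be feasible for (SI), and let the sets $X_0$ for the meshes $\Xi_q$, $q$ large, lie in one ball. Suppose that at each feasible point $\bar x$ of (SI) with $f(\bar x)\le f(x_0)$:*

*(a) some $e$ satisfies $\langle\nabla\phi(\bar x,t),e\rangle<0$ at all zeros $t$ of $\phi(\bar x,\cdot)$;*

*(b) for every multiplier measure $\lambda$, the matrix $\nabla^2f(\bar x)+\int\nabla^2\phi(\bar x,t)\,d\lambda$ is positive definite on $\{h:\langle\nabla\phi(\bar x,t),h\rangle=0\ \forall t\in\operatorname{supp}\lambda\}$;*

*(c) if a multiplier measure exists, all zeros of $\phi(\bar x,\cdot)$ have order below $r$.*

*Then Assumptions 2–4 hold for all large $q$, with the same $M,\kappa,\sigma$.*

Condition (b) omits the curvature term that the reduction approach adds to the Hessian, and in that respect it asks for more. On the other hand, multipliers may be nonunique, active indices may be degenerate, and strict complementarity may fail.

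**Theorem 3** *Under Assumptions 1–4, the scan-free implementation (with $\rho_0\ge8M$) converges to a regular point, and Theorem 2 applies. Moreover:*

*(i) For every $\varepsilon\in(0,1/3]$, it produces a feasible iterate within $\varepsilon$ of a strict local minimizer of (DSI) after at most $C\log\log(1/\varepsilon)$ iterations, evaluations and SDPs in total. Each SDP has size at most $C$.*

*(ii) If the mesh points are at least $1/q$ apart, $q\ge3$, then at most $C\log\log q$ different constraints are evaluated in the entire infinite run.*

**Proof:** If $\rho_k$ is large, iteration $k-1$ had level $\rho_k^{1/\theta}$ and was not a restart. Lemma 5 and Assumption 4 then give a regular point $z_k$ with

$$\|x_k-z_k\|\le C\rho_k^{-(m-1)/(2\theta)}\le1/\rho_k.\tag{14}$$

By Lemma 8, every iteration of the run therefore has at most $C$ windows. Propositions 1 and 2 bound its cost.

Next we bound the number of sweeps. Fix $\hat\rho$ with $\rho^*\le\hat\rho\le C$, so large that (14) holds above $\hat\rho$ and $1/\hat\rho+2\hat\rho^{-m}\le\varepsilon_0$. Call a sweep *shallow* if it accepts a point at a level $\le\hat\rho$. By (F2) there are at most $C$ shallow sweeps.

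If a sweep ends and is not shallow, its restart occurs above level $\hat\rho$. By (14), the next sweep starts within $\varepsilon_0$ of a regular point. By Lemma 7, that sweep is shallow or never ends. So there are at most $C$ sweeps.

By (F1) the sequence converges. Its limit has $v=0$ by Theorem 1, and is regular by Assumption 4.

(i) Within $C\log\log(1/\varepsilon)$ iterations, a sweep either ends or exceeds level $\max\{\hat\rho,1/\varepsilon\}$. In the latter case (14) gives the required iterate. Sum over the sweeps.

(ii) Each sweep has at most $C\log\log q$ iterations with $\rho\le q$. Once $\rho>q$, all windows are single points, and the sets built in Proposition 2 are nested. After the first such iteration, no new index is evaluated in that sweep. □

We end with lower bounds. Consider the problems

$$\text{minimize } x\in\mathbb R\quad\text{subject to}\quad g(\xi)-x\le0\ \ \forall\xi\in\Xi_q,\tag{15}$$

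with $x_0=1$ and solution $x^*=\max_{\Xi_q}g$. Let $\|g\|_r=\max_{0\le j\le r}\|g^{(j)}\|_\infty$ and
$$\mathcal G=\{g\in C^r[0,1]:\|g-g_0\|_r\le\tfrac12\},\qquad g_0(t)=-(t-\tfrac12)^2.$$
For $g\in\mathcal G$ we have $g''\le-\frac32$, and $v(x)=(x-x^*)/2$ on $X_0$. So Assumptions 1–4 hold with $M=3$, $\kappa=1$, $\sigma=\frac12$, and Theorem 3 applies to the whole class with one constant.

**Theorem 4** *Let $q\ge3$ and $0<\varepsilon\le1/3$. There is a constant $C_r$, depending only on $r$, with the following properties.*

*(i) Suppose a deterministic method evaluates at most $k$ different constraints of (15) and returns, for every $g\in\mathcal G$, a feasible point within $\varepsilon$ of $x^*$. Then*
$$k\ge\log_r\log\min\{q,1/\varepsilon\}-C_r.$$

*(ii) Suppose a deterministic method returns a feasible point whenever $g\le1$ and $\|g\|_r\le C_r$. For $g(t)=-t^r$, it must evaluate at least $\lfloor\log_4q\rfloor$ constraints to return a point at distance less than $q^{-r}$ from $x^*=0$.*

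The proof is in the appendix. Part (i) shows that both orders in Theorem 3 are optimal. Part (ii) shows that, when only $r$ derivatives are known to be bounded, a single zero of order $r$ makes them unattainable.

## 6 CONCLUSIONS

The convergence theorems of [8] apply to one mesh at a time and assume linear independence and strict complementarity. The method given here keeps feasible iterates, drops both assumptions, and has a local rate governed only by $n$, $r$, $\rho_0$ and the smoothness, MFCQ and second-order moduli. With a known derivative bound and Assumption 4, its total number of constraint evaluations to reach a given accuracy is independent of the mesh and of optimal order. The analysis relies on a one-dimensional index set. We do not know whether the same bounds can be reached with quadratic programs and quasi-Newton updates alone.

## APPENDIX A: PROOFS

**Proof of Proposition 3.** The common ball provides $M$. If $q_j\to\infty$ and $x_j$ lies in the set $X_0$ of the mesh $\Xi_{q_j}$, then a subsequence converges to a point $\bar x$ that is feasible for (SI) and has $f(\bar x)\le f(x_0)$.

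*Assumption 3.* Suppose (1) fails at such points $x_j$ with $\kappa=1/j$. Let $e$ be given by (a) at $\bar x$, scaled so that $\|e\|\le1$. There are $\xi_j$ with $\phi(x_j,\xi_j)\ge-1/j$ and $\langle\nabla\phi(x_j,\xi_j),e\rangle>-1/j$. Any limit of the $\xi_j$ contradicts (a). So a common $\kappa$ exists.

*Uniform second-order and contact conditions.* We claim that there is $\sigma'\in(0,1]$ with the following property for all large $q$. If $x\in X_0$, $\lambda\ge0$, $|\lambda|\le4M/\kappa$ and $R(x,\lambda)\le\sigma'$, then $H_{\sigma'}(x,\lambda)\succeq\sigma'I$, and (11) holds at $x$ with $\sigma'$.

Otherwise take counterexamples $(x_j,\lambda_j)$ with $\sigma'=1/j$ and $q_j\ge j$. Along a subsequence, $x_j\to\bar x$ and $\lambda_j$ converges weakly to a multiplier measure $\bar\lambda$ at $\bar x$. The subspace in (b) is the kernel of $\int\nabla\phi\nabla\phi^T\,d\bar\lambda$. By (b), Finsler's lemma and (c), there is $s>0$ such that $H_s(\bar x,\bar\lambda)\succeq2sI$ and (11) holds at $\bar x$ with $2s$. For large $j$, both conditions then hold at $(x_j,\lambda_j)$ with $s$, and hence with $1/j$. This is a contradiction.

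*Assumption 4.* Constants may now depend on $\sigma'$. Let $x\in X_0$ have $v=v(x)$ small, and take $\lambda$ from Lemma 4. Let $z=x+h\in X$, where $\|h\|\le1$ and $\tau:=M\|h\|/(2\sigma')\le1$. Since $|\langle\nabla\phi(x,\xi),h\rangle|\le M\|h\|$,
$$-\phi(z,\xi)\ge\tau|\phi(z,\xi)|\ge\frac{\langle\nabla\phi(x,\xi),h\rangle^2}{2\sigma'}-|\phi(x,\xi)|-C\|h\|^3.$$
Multiply by $\lambda_\xi$, sum, and add the Taylor expansion of $f+\sum\lambda_\xi\phi(\cdot,\xi)$ about $x$. This gives
$$f(z)\ge f(x)+\tfrac12\langle h,H_{\sigma'}(x,\lambda)h\rangle-Cv-C\|h\|^3\ge f(x)+\tfrac{\sigma'}4\|h\|^2-Cv$$
for $\|h\|\le\varepsilon_1$, where $\varepsilon_1>0$ does not depend on $q$.

A minimizer $x^*$ of $f$ on $X\cap B(x,\varepsilon_1)$ therefore satisfies $\|x^*-x\|\le Cv^{1/2}$. For small $v$ it lies in the interior of the ball. It is then a local minimizer of (DSI) lying in $X_0$, and by MFCQ a KKT point with a multiplier of mass at most $M/\kappa$. By the claim, it satisfies (10) and (11) with $\sigma'$. Assumption 4 follows for a sufficiently small $\sigma\le\sigma'$ independent of $q$. □

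**Proof of Theorem 4.** Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Evaluating the constraint with index $\xi$ reveals only $g(\xi)$.

(i) We use an adversary argument of the kind familiar from root finding [2]. Let $t_0=\frac12$, let $\ell_0>0$ be small in terms of $r$, and put $\ell_{j+1}=\ell_j^r$. We construct $g_j$ and $t_j$ such that:

- $g_j$ agrees with the first $j$ answers;
- $I_j=[t_j-\ell_j,t_j+\ell_j]$ contains none of the first $j$ queries;
- $g_j(t)+(t-t_j)^2$ is constant on $I_j$.

Given the next query, choose $t_{j+1}=t_j\pm2\ell_{j+1}$ so that $I_{j+1}$ misses it. Answer according to
$$g_{j+1}(t)=g_j(t)+2(t_{j+1}-t_j)(t-t_j)\,\chi\big((t-t_j)/\ell_j\big).$$
Since $3\ell_{j+1}\le\ell_j/2$, the three properties persist. The added term has $\|\cdot\|_r$-norm $O(\ell_j)$.

After $k$ queries, both $g_k$ and
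$$\tilde g(t)=g_k(t)+\ell_k^{r+1}\chi\big((t-t_k)/\ell_k\big)$$
agree with all answers. For small $\ell_0$ both lie in $\mathcal G$.

Suppose $\ell_k^{r+1}>\max\{\varepsilon,1/q\}$. The strictly concave function $g_k$ attains its mesh maximum within $1/q\le\ell_k/2$ of $t_k$. So the solution for $\tilde g$ exceeds that for $g_k$ by $\ell_k^{r+1}>\varepsilon$. No output is then both feasible for $\tilde g$ and within $\varepsilon$ of the solution for $g_k$. Hence
$$\ell_0^{(r+1)r^k}\le\max\{\varepsilon,1/q\},$$
and taking logarithms twice gives the claim.

(ii) For $s=4^{-j}$ with $1\le j\le\log_4q$, consider
$$g_s(t)=-t^r+(4s)^r\chi\big((t-\tfrac52s)/s\big).$$
These functions satisfy $g_s\le1$ and $\|g_s\|_r\le C_r$. They differ from $-t^r$ only on the pairwise disjoint intervals $(\frac32s,\frac72s)$. The interval $[2s,3s]$ contains a mesh point, and there $g_s\ge(4^r-3^r)s^r\ge q^{-r}$.

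If the run on $-t^r$ leaves one of these intervals unqueried, its output must also be feasible for the corresponding $g_s$. It is therefore at least $q^{-r}$. □
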